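# An order barrier for the parallel-in-time diagonalization of linear-quadratic optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinkenschloss and Kroeger showed that the $\theta$-scheme optimality system of a time-periodic linear-quadratic control problem with $n_y$ states splits into independent systems of size $2n_y$, for general time-invariant system matrices. We ask how accurate a time discretization with this property can be. Consider a general linear method with constant step size and invertible stage matrix that passes $k$ vectors from step to step and damps stiff modes. We prove that if data-independent transformations in time split its periodic optimality systems into blocks of size at most $2rn_y$, then its linear order is at most $2kr-1$, whatever the number of stages. For all $k$ and $r$ we construct an L-stable method of exactly this linear order. In particular, the low-frequency Fourier blocks of Radau IIA and discontinuous Galerkin methods cannot be split at all, while fully diagonalizable L-stable methods exist in every odd linear order. The construction rests on stable polynomials of bidegree $(k,r)$ with the maximal contact order $2kr$.

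**Mathematics Subject Classification.** 49M41, 65L06, 65L20, 65Y05.

**Keywords and phrases.** Optimal control, diagonalization, parallel-in-time, order barrier, stable polynomials.

## 1. Introduction

This paper determines how accurate a time stepping method can be if its optimality systems are to be solved by diagonalization in time. The data are real matrices

$$
M,A,Q\in\mathbb R^{n_y\times n_y},\quad B\in\mathbb R^{n_y\times n_u},\quad R\in\mathbb R^{n_u\times n_u},\qquad Q=Q^T\succeq0,\quad R=R^T\succ0, \tag{1.1}
$$

where $M$ is invertible and the spectrum of $M^{-1}A$ lies in the open right half-plane. The problem is

$$
\begin{aligned}
\min\ &\int_0^T \tfrac12 y^TQy+c^Ty+\tfrac12u^TRu+d^Tu\;\mathrm dt,\\
\text{s.t. }\ & My'+Ay+Bu=f,\qquad y(0)=y(T).
\end{aligned}\tag{1.2}
$$

With $W=BR^{-1}B^T$, the optimal state $y$ and the adjoint $p$ are the periodic solution of

$$
My'+Ay-Wp=f+BR^{-1}d,\qquad -M^Tp'+A^Tp+Qy=-c. \tag{1.3}
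$$

Heinkenschloss and Kroeger [1] apply $n_t$ steps of the $\theta$-scheme to (1.3). A Fourier transform splits the result into $n_t$ systems of size $2n_y$, each of steady-state type. This is a direct solver for (1.2) and leads to a preconditioner for the problem with an initial condition. Unlike the earlier method of Wu and Zhou [2], it needs no relation between $M$, $A$, $W$ and $Q$.

The $\theta$-scheme offers either second order or damping of stiff modes. The usual way to obtain both is a method with $s>1$ stages, such as Radau IIA. The Fourier transform then leaves blocks of size $2sn_y$. For a state equation alone one would go on to diagonalize an $s\times s$ matrix. In the generality of [1], however, the same transformation must also diagonalize the adjoint of that matrix. We ask what this requirement costs in accuracy.

Our main result is a sharp barrier. Suppose that a method with invertible stage matrix passes $k$ vectors between steps and damps stiff modes, and that its Fourier blocks split into blocks of size at most $2rn_y$. Then its linear order $\nu$ satisfies

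$$
\nu\le 2kr-1 \tag{1.4}
$$

(Theorem 3.1). Neither more stages nor another rational quadrature for the objective can improve this bound. For every $k$ and $r$, equality holds for an L-stable method (Theorem 4.3). The $\theta$-scheme with $\theta>1/2$ is the case $k=r=1$. We also classify the diagonalizable Runge–Kutta methods with positive weights, under a minimality condition. For $r=1$, $M=I$ and coercive $A$, we prove that the new methods approximate smooth solutions of (1.3) with order $2k-1$, with a constant independent of $\|A\|$.

The diagonalization based optimal control solvers in [1–5] use schemes of order at most two. The closest precursor of our question is the observation of Bouillon, Samaey and Meerbergen [3] that an $\alpha$-circulant difference matrix and its adjoint are simultaneously diagonalizable only if $|\alpha|=1$. For state equations, Wu, Zhou and Zhou [6] treat general stable methods and discuss the splitting of Runge–Kutta stages. The classical Dahlquist and Daniel–Moore barriers [7, Ch. V] bound the order of A-stable methods by $2s$. The bound (1.4) does not involve $s$ and does not assume A-stability.

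Three ideas come from other fields. The use of an algebraic curve to study normal rational symbols is suggested by the theory of subnormal operators of finite type [8]. The contact order of a stable polynomial in two variables was introduced in [9], and Bézout's theorem bounds it by $2kr$ in bidegree $(k,r)$; see [10]. Examples of high contact order are given in [11–13], but we have not found the bound attained for general $k,r\ge2$, and we prove this in Theorem 4.2. Finally, the matrix substitution in Section 4.2 is known in system identification as the Hambo transform [14].

Section 2 characterizes the splitting of the periodic optimality system. Section 3 proves the barrier, and Section 4 constructs the methods that attain it. Section 5 discusses initial conditions and inexact splittings.

## 2. Periodic problem

### 2.1. Time discretization and optimality system

A general linear method with $s$ stages, $k$ values and step size $\delta t=T/n_t$ relates the stage values $Y_n$ to the stage derivatives $Y_n'$ by

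$$
Y_n=\delta t\,\mathcal A Y_n'+\mathcal U\xi_{n-1},\qquad \xi_n=\delta t\,\mathcal BY_n'+\mathcal V\xi_{n-1}. \tag{2.1}
$$

The coefficient matrices are real, with $\mathcal A$ of size $s\times s$ and $\mathcal V$ of size $k\times k$. Runge–Kutta methods have $k=1$, and linear multistep methods can be written with $s=1$.

On sequences for which the backward shift is multiplication by $z$, (2.1) gives $Y=\delta t\,\Lambda(z)Y'$, where

$$
\Lambda(z)=\mathcal A+z\,\mathcal U(I-z\mathcal V)^{-1}\mathcal B .
$$

Throughout we assume $\det\Lambda\not\equiv0$, which holds if $\mathcal A$ is invertible. We call $\Delta(z)=\Lambda(z)^{-1}$ the *symbol*; for Runge–Kutta methods see [15].

The amplification matrix is $S(\lambda)=\mathcal V+\lambda\mathcal B(I-\lambda\mathcal A)^{-1}\mathcal U$. Taking Schur complements gives

$$
\begin{aligned}
\Phi(z,\lambda)&:=\det\begin{pmatrix}I-\lambda\mathcal A&-z\mathcal U\\-\lambda\mathcal B&I-z\mathcal V\end{pmatrix}=\det(I-\lambda\mathcal A)\det(I-zS(\lambda))\\
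&=\det(I-z\mathcal V)\det\Lambda(z)\det(\Delta(z)-\lambda I).
\end{aligned}\tag{2.2}
$$

The polynomial $\Phi$ has degree at most $k$ in $z$.

The method has *linear order* $\nu$ if $1$ is a simple eigenvalue of $S(0)$ and the eigenvalue of $S(\lambda)$ that continues it equals $e^\lambda+O(\lambda^{\nu+1})$. We always assume $\nu\ge1$. Both partial derivatives of $\Phi$ are then nonzero at $(1,0)$. Hence there is an analytic function $\mu$ near $z=1$, with real Taylor coefficients, such that

$$
\Phi(z,\mu(z))=0,\qquad \mu(z)=-\log z+O((z-1)^{\nu+1}). \tag{2.3}
$$

For $z\neq1$ near $1$, $\mu(z)$ is a simple eigenvalue of $\Delta(z)$.

We call the method *conservative* if $\mu(z)+\mu(1/z)\equiv0$. This says that the principal eigenvalue of $S(\lambda)$ has modulus one for small imaginary $\lambda$. Let $\rho$ denote the spectral radius. The method *damps stiff modes* if $\limsup_{|\lambda|\to\infty}\rho(S(\lambda))<1$. It is *L-stable* if $I-\lambda\mathcal A$ is invertible and $\rho(S(\lambda))<1$ for $\operatorname{Re}\lambda\le0$, $\lambda\ne0$, and $\rho(S(\lambda))\to0$ as $|\lambda|\to\infty$.

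**Lemma 2.1.** *A method that damps stiff modes is not conservative.*

*Proof.* Let $\Phi_1$ be the irreducible factor of $\Phi$ that vanishes on the graph of $\mu$. If the method is conservative, then $\Phi(1/z,-\lambda)$ vanishes on this graph, and hence at all zeros of $\Phi_1$ with $z\ne0$. Since $\mu$ is not constant, $\Phi_1(\cdot,\lambda)$ has a root $z\neq0$ for all but finitely many $\lambda$. By (2.2), $1/z$ is an eigenvalue of $S(\lambda)$ and $z$ is an eigenvalue of $S(-\lambda)$. One of these has modulus at least one. ☐

We discretize the objective with a *weight* $\Omega(z)$. This is a real rational $s\times s$ matrix function that is Hermitian positive definite on the unit circle $\mathbb T$. Runge–Kutta quadrature corresponds to $\Omega=\operatorname{diag}(b)$, and banded temporal mass matrices are included.

At a frequency $z\in\mathbb T$, the discrete objective has Hessians $\Omega(z)\otimes Q$ and $\Omega(z)\otimes R$. Write the multiplier as $(\Omega(z)\otimes I)P$ and eliminate the control. The optimality system for $(Y,P)$ then has the matrix

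$$
\mathbf K(D)=\begin{pmatrix}D\otimes M+I\otimes A&-I\otimes W\\ I\otimes Q&D^\dagger\otimes M^T+I\otimes A^T\end{pmatrix},\qquad D=\frac{\Delta(z)}{\delta t},\quad D^\dagger=\Omega^{-1}D^*\Omega . \tag{2.4}
$$

The periodic system consists of these blocks for $z^{n_t}=1$. The $\theta$-scheme has $\Delta(z)=(1-z)/(\theta+(1-\theta)z)$, and (2.4) is then [1, (2.16)] up to row scaling.

### 2.2. Splitting of the optimality system

Let $D$ be an $N\times N$ matrix. An *$r$-splitting* of $\mathbf K(D)$ consists of invertible $U,V\in\mathbb C^{2N\times2N}$ and a partition of $\{1,\dots,2N\}$ into sets of at most $2r$ elements. We require that $(U\otimes I)\mathbf K(D)(V\otimes I)$ be block diagonal with respect to this partition for all data (1.1).

**Lemma 2.2.** *An $r$-splitting exists if and only if $\mathbb C^N$ is a direct sum of subspaces of dimension at most $r$ that are invariant under $D$ and $D^\dagger$. A $1$-splitting exists if and only if $DD^\dagger=D^\dagger D$. In that case an $\Omega$-orthonormal basis reduces $\mathbf K(D)$ to the steady-state blocks $\mathbf K(\lambda)$, where $\lambda$ runs through the eigenvalues of $D$.*

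*Proof.* Given the subspaces, let the columns of $V_0$ be an adapted basis and take $V=U^{-1}=I_2\otimes V_0$.

Conversely, take $n_y=n_u=2$ and $M=I$. The off-diagonal blocks are affine in $(A,W,Q)$ and vanish on an open set. They therefore vanish for all $A$ and all symmetric $W,Q$. Let $E_{ij}$ be the $2\times2$ matrix units. Varying $W$, $Q$ and one off-diagonal entry of $A$ shows that all four matrices $U(E_{ij}\otimes I_N)V$ are block diagonal. The constant term shows the same for $U\operatorname{diag}(D,D^\dagger)V$.

In particular $UV$ is block diagonal, so we may assume $U=V^{-1}$. Then $\mathbb C^2\otimes\mathbb C^N$ is a direct sum of subspaces of dimension at most $2r$ that are invariant under all $E_{ij}\otimes I_N$ and under $\operatorname{diag}(D,D^\dagger)$. Each has the form $\mathbb C^2\otimes\mathcal W$, with $\mathcal W$ invariant under $D$ and $D^\dagger$. The statements for $r=1$ follow from the spectral theorem. ☐

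**Remark 2.3.** (i) Starting with the Fourier transform loses nothing. If $\Delta$ is finite at all frequencies, the time derivative matrix of the whole periodic system is the direct sum of the matrices $\Delta(z)/\delta t$. A pair $(D,D^\dagger)$ is completely reducible, and its irreducible summands are unique up to isomorphism. So an $r$-splitting of the whole system implies one of every Fourier block.

(ii) At a pole of $\Delta$ on $\mathbb T$, choose a real $t$ with $\Phi(z,-t)\ne0$. Multiply the two rows of (2.4) by $J$ and $J^\dagger$, where $J=(\Delta+tI)^{-1}$, which is regular there. If $\Delta$ is normal at nearby points of $\mathbb T$, then $J$ is normal by continuity, and the resulting block still splits.

### 2.3. Runge–Kutta methods

For a Runge–Kutta method, $\Lambda(z)=\mathcal A+\frac z{1-z}\mathbf 1b^T$ with $\mathbf 1=(1,\dots,1)^T$.

**Theorem 2.4.** *Let $b_i>0$ and $\Omega=\operatorname{diag}(b)$. If*

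$$
\Omega\mathcal A+\mathcal A^T\Omega-bb^T=(2\theta-1)\,\Omega\qquad\text{for some }\theta\in\mathbb R, \tag{2.5}
$$

*then (2.4) has a $1$-splitting at every $z\in\mathbb T$ where $\Delta$ is finite. Conversely, if the vectors $\mathcal A^j\mathbf 1$ span $\mathbb R^s$ and a $1$-splitting exists for infinitely many $z\in\mathbb T$, then (2.5) holds. If (2.5) holds and $\nu\ge2$, then $\theta=1/2$.*

*Proof.* Put $e=\Omega^{1/2}\mathbf 1$ and $\hat{\mathcal A}=\Omega^{1/2}\mathcal A\Omega^{-1/2}$. Let $H$ and $L$ be the symmetric and skew-symmetric parts of $\hat{\mathcal A}-\frac12ee^T$. Then

$$
\Omega^{1/2}\Lambda(z)\Omega^{-1/2}=H+L+\tau ee^T,\qquad \tau=\frac{1+z}{2(1-z)}\in i\mathbb R .
$$

This matrix is normal if and only if $H$ commutes with $L+\tau ee^T$. Condition (2.5) says that $H=(\theta-\frac12)I$, so it is sufficient.

If commutation holds for two values of $\tau$, then $H$ commutes with $L$ and $ee^T$, hence with $\hat{\mathcal A}$. All vectors $\hat{\mathcal A}^je$ then lie in one eigenspace of $H$, so $H$ is scalar. Finally, multiplying (2.5) by $\mathbf 1$ on both sides gives $\theta=b^T\mathcal A\mathbf 1$, which equals $1/2$ if $\nu\ge2$. ☐

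For $\theta=1/2$, (2.5) is the condition for a symplectic method; see [16] for the role of these methods in optimal control. Thus the diagonalization of [1] extends to the Gauss methods of all orders. The other solutions of (2.5) arise by adding $(\theta-\frac12)I$ to a symplectic coefficient matrix, just as the $\theta$-scheme arises from the midpoint rule.

## 3. The order barrier

Gauss methods are conservative. We now bound the order of all methods that are not.

**Theorem 3.1.** *Let a nonconservative method (2.1) with $\det\Lambda\not\equiv0$ have $k$ values and linear order $\nu$, and let $\Omega$ be any weight. Suppose that (2.4) has an $r$-splitting at each point of a sequence $z_j\to1$ in $\mathbb T\setminus\{1\}$. Then $\nu\le2kr-1$.*

*Proof.* We work in the field of meromorphic germs at $z=1$. Put $\tilde\mu(z)=\mu(1/z)$ and

$$
\mathbb F=\mathbb C(z,\mu),\qquad \mathbb L=\mathbb C(z,\mu,\tilde\mu).
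$$

The matrix $\Delta^\dagger(z)=\Omega(z)^{-1}\Delta(1/z)^T\Omega(z)$ is rational, and on $\mathbb T$ it is the adjoint of $\Delta(z)$.

We first show that $[\mathbb L:\mathbb F]\le r$. Choose $v\in\mathbb F^s\setminus\{0\}$ with $\Delta v=\mu v$. Let $\mathcal W$ be the $\mathbb F$-span of all vectors obtained by applying products of $\Delta$ and $\Delta^\dagger$ to $v$, and choose a basis $w_1,\dots,w_m$ among these vectors. Let $X\in\mathbb F^{m\times m}$ represent $\Delta^\dagger$ on $\mathcal W$. For large $j$, all these quantities are finite at $z_j$ and the vectors $w_i(z_j)$ are independent.

Since $\mu(z_j)$ is a simple eigenvalue, $v(z_j)$ lies in a single summand of the decomposition in Lemma 2.2. So do all $w_i(z_j)$, and hence $m\le r$. Their span is invariant under $\Delta(z_j)$ and $\Delta^\dagger(z_j)$, and the two restrictions are adjoint to each other. Therefore $\overline{\mu(z_j)}=\tilde\mu(z_j)$ is an eigenvalue of $X(z_j)$. The identity theorem gives $\det(\tilde\mu I-X)=0$, which proves $[\mathbb L:\mathbb F]\le r$.

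The germ $\mu$ is not constant, so $\Phi(\cdot,\mu)$ is a nonzero polynomial over $\mathbb C(\mu)$. It has degree at most $k$ and the root $z$. Thus $[\mathbb F:\mathbb C(\mu)]\le k$. The substitution $z\mapsto1/z$ is an automorphism of $\mathbb L$ that exchanges $\mu$ and $\tilde\mu$. Consequently

$$
[\mathbb L:\mathbb C(\tilde\mu)]=[\mathbb L:\mathbb C(\mu)]\le kr .
$$

The field $\mathbb L$ is the function field of a compact Riemann surface. On it a nonconstant function $g$ has $[\mathbb L:\mathbb C(g)]$ poles and equally many zeros, counted with multiplicity. Hence $\mu+\tilde\mu$ has at most $2kr$ poles. It is not identically zero, because the method is not conservative.

The order of vanishing of germs at $z=1$ is the valuation of a point of the surface. By (2.3), $\mu+\tilde\mu$ vanishes there to order at least $\nu+1$. Thus $\nu+1\le2kr$. ☐

The $s$-stage Radau IIA and Lobatto IIIC methods have $k=1$ and invertible $\mathcal A$, damp stiff modes, and have orders $2s-1$ and $2s-2$ [7, Sect. IV.5]. The discontinuous Galerkin method of degree $s-1$ has the Radau IIA symbol [17]. Applying Theorem 3.1 with $r=s-1$ gives the following result.

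**Corollary 3.2.** *For these three methods with $s\geq2$ and any weight, the block (2.4) admits no splitting into smaller blocks at any $z\in\mathbb T\setminus\{1\}$ sufficiently close to $1$.*

## 4. Methods that attain the barrier

The proof of Theorem 3.1 uses only the damping error $\mu+\tilde\mu$. Accordingly, we first construct an $r\times r$ symbol whose damping error has order $2kr$. We then correct its phase by adding stages, without changing $k$ or $r$.

### 4.1. Stable polynomials with maximal contact

Fix $r\geq1$. Let $\mathcal P_k$ be the space of real polynomials $F(x,\lambda)$ of degree at most $k$ in $x$ and at most $r$ in $\lambda$. A vanishing leading coefficient counts as a zero at $\infty$. Let $\mathbb H$ be the closed right half-plane together with $\infty$. A star denotes a change of sign of all variables. A polynomial in one variable is *Hurwitz* if its roots lie in the open left half-plane.

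Let $\mathcal R_F(x)$ be the resultant of $F$ and $F^*$ as polynomials of degree $r$ in $\lambda$. If $F=a(x)\prod_i(\lambda-\lambda_i(x))$, then

$$
\mathcal R_F(x)=\pm\,a(x)^ra(-x)^r\prod_{i,j=1}^r\big(\lambda_i(x)+\lambda_j(-x)\big). \tag{4.1}
$$

So $\mathcal R_F$ is even, and we write $\mathcal R_F(x)=\sum_{j=0}^{kr}\mathcal R_j(F)x^{2j}$.

Suppose that $F(0,0)=0\ne\partial_xF(0,0)$. Every polynomial near $F$ then has an analytic root $x=x_1(\lambda)$ near the origin. We denote the coefficient of $\lambda^{2j}$ in $x_1$ by $e_j$. It depends analytically on the polynomial. We will use the condition

$$
F(0,\lambda)=\lambda\varphi(\lambda)\ \text{ with $\varphi$ Hurwitz of degree } r-1,\qquad \partial_xF(0,0)\neq0. \tag{4.2}
$$

Under (4.2), $x_1$ has a local inverse, which we take as $\lambda_1(x)$.

**Lemma 4.1.** *Let $F$ satisfy (4.2). Then $\mathcal R_F(x)$ and $\lambda_1(x)+\lambda_1(-x)$ vanish to the same order at $x=0$. If $e_0,\dots,e_{r-1}$ vanish at $F$, then so do $\mathcal R_0,\dots,\mathcal R_{r-1}$, and the differentials of these two families at $F$ span the same space.*

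*Proof.* By (4.2), all factors in (4.1) except $\lambda_1(x)+\lambda_1(-x)$ are nonzero at $x=0$. Their product is even in $x$ and analytic in $x$ and $F$. This proves the first claim.

If $e_0=\dots=e_{r-1}=0$, then $x_1$ and hence $\lambda_1$ are odd up to terms of order $2r$. So $\mathcal R_F=O(x^{2r})$. Denote first variations by a dot. Differentiating $x_1(\lambda_1(x))=x$ gives

$$
\dot\lambda_1(x)=-\lambda_1'(x)\,\dot x_1(\lambda_1(x)).
$$

The first $r$ even coefficients of $\dot\lambda_1$ are therefore an invertible triangular transform of those of $\dot x_1$. Modulo $x^{2r}$, $\dot{\mathcal R}_F$ equals $\dot\lambda_1(x)+\dot\lambda_1(-x)$ times the nonvanishing even product above. This proves the last claim. ☐

**Theorem 4.2.** *For all $k,r\ge1$ there is an $F\in\mathcal P_k$ that satisfies (4.2) and has the following properties.*

*(a) $\mathcal R_F$ is a nonzero multiple of $x^{2kr}$, and the differentials of $\mathcal R_0,\dots,\mathcal R_{kr-1}$ are linearly independent at $F$.*

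*(b) The only zero of $F$ in $\mathbb H\times\mathbb H$ is $(0,0)$.*

*Proof.* We use one elementary fact twice. If $q$ is real and Hurwitz of degree $m$, then $\psi\mapsto\psi q^*+\psi^*q$ is a bijection from the real polynomials of degree at most $m$ onto the even ones of degree at most $2m$. Indeed, $q$ and $q^*$ are coprime, so an element of the kernel is a constant multiple of $q$, and the constant must be zero. The dimensions agree.

*The case $k=1$.* Let $q=(1+\lambda)^r$, solve $\psi q^*+\psi^*q=(-\lambda^2)^r$, and put $F=xq+\psi$. On $\partial\mathbb H$,

$$
\operatorname{Re}(\psi/q)=|\lambda|^{2r}/(2|q|^2).
$$

Hence $\operatorname{Re}(\psi/q)>0$ on $\mathbb H\setminus\{0\}$, and the zero of $\psi$ at $0$ is simple by Hopf's lemma. This gives (4.2) and (b). Since $x_1=-\psi/q$, the functions $e_0,\dots,e_{r-1}$ vanish at $F$, and their differentials are independent by the fact above. The coefficient $\mathcal R_r$ is nonzero because $q$ and $q^*$ are coprime. Lemma 4.1 gives (a).

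*From $k-1$ to $k$.* Let $F_{k-1}$ be the polynomial for $k-1$, and put $G_0(x,\lambda)=\lambda^rF_{k-1}(x,1/\lambda)$. This reversal changes resultants at most by a sign, so $G_0$ satisfies (a) for $k-1$. Its only zero in $\mathbb H\times\mathbb H$ is $(0,\infty)$. The polynomial $\varphi:=G_0(0,\cdot)$ is Hurwitz of degree $r-1$.

We perturb $F_0=xG_0$. Every $F\in\mathcal P_k$ has a unique representation

$$
F=xG+\varepsilon\lambda\varphi(\lambda)+\psi(\lambda),\qquad G\in\mathcal P_{k-1},\quad\varepsilon\in\mathbb R,\quad\deg\psi\le r-1 .
$$

Since $\partial_xF_0(0,0)=\varphi(0)\neq0$, the functions $e_j$ are defined near $F_0$. They vanish whenever $\varepsilon=0$ and $\psi=0$. At $F_0$ the first variation of $x_1$ is $-\dot\varepsilon\lambda-\dot\psi/\varphi$. So the derivative of $(e_0,\dots,e_{r-1})$ with respect to $\varepsilon$ is zero, and by the fact above its derivative with respect to $\psi$ is invertible.

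The implicit function theorem solves $e_0=\dots=e_{r-1}=0$ for an analytic function $\psi=\psi(G,\varepsilon)$ with $\psi(G,0)=0$ and $\partial_\varepsilon\psi(G_0,0)=0$. Because $e_0=0$ means $F(0,0)=0$, these solutions satisfy

$$
F(0,\lambda)=\varepsilon\lambda\tilde\varphi(\lambda),\qquad \tilde\varphi\to\varphi\ \text{ as }(G,\varepsilon)\to(G_0,0). \tag{4.3}
$$

For $\varepsilon\ne0$ they satisfy (4.2), and Lemma 4.1 gives $\mathcal R_0=\dots=\mathcal R_{r-1}=0$.

For $\varepsilon=0$ we have $\mathcal R_{xG}=\pm x^{2r}\mathcal R_G$, that is, $\mathcal R_{r+j}(xG)=\pm\mathcal R_j(G)$. By (a) for $G_0$, a second application of the implicit function theorem yields $G=G(\varepsilon)\to G_0$ such that also $\mathcal R_r=\dots=\mathcal R_{kr-1}=0$. Let $F$ be the resulting polynomial for a small $\varepsilon>0$. By continuity, $\mathcal R_{kr}(F)\neq0$.

The differentials of $e_0,\dots,e_{r-1},\mathcal R_r,\dots,\mathcal R_{kr-1}$ are independent at $F_0$, since their Jacobian with respect to $(\psi,G)$ is block triangular with surjective diagonal blocks. They remain independent at $F$. Lemma 4.1 now gives (a).

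It remains to prove (b). A zero of $F$ on $\partial\mathbb H\times\partial\mathbb H$ is also a zero of $F^*$, by complex conjugation. By (a), $F(x,\cdot)$ therefore has no zero on $\partial\mathbb H$ for $x$ in the connected set $\partial\mathbb H\setminus\{0\}$. The number of its zeros in $\mathbb H$ is thus constant on this set. It is zero at $x=\infty$, because $G(\varepsilon)$ is close to $G_0$.

Together with (4.3), this shows that $F(\cdot,\lambda)$ has no zero on $\partial\mathbb H$ for $\lambda$ in the connected set $\mathbb H\setminus\{0\}$. We count its zeros in $\mathbb H$ at $\lambda=1$. There $k-1$ zeros are close to those of $G_0(\cdot,1)$, which lie outside $\mathbb H$. The remaining one is $-\varepsilon+o(\varepsilon)$, by (4.3). So there are no zeros in $\mathbb H$. Finally, $F(\cdot,0)\not\equiv0$ has no zeros in the interior of $\mathbb H$, by Hurwitz's theorem. ☐

### 4.2. Correction of the phase

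**Theorem 4.3.** *For all $k,r\geq1$ there is an L-stable method (2.1) with $k$ values, invertible $\mathcal A$ and linear order $2kr-1$ such that (2.4), with $\Omega=I$, has a unitary $r$-splitting at every $z\in\mathbb T$.*

*Proof.* Let $m=kr$ and take $F$ from Theorem 4.2. With $x=(1-\zeta)/(1+\zeta)$, write

$$
(1+\zeta)^kF(x,-\lambda)=\sigma(\zeta)\lambda^r+\sum_{j<r}a_j(\zeta)\lambda^j .
$$

The polynomials $\sigma$ and $a_j$ have degree at most $k$, and $\sigma$ has no zeros in $|\zeta|\le1$ by (b). Let $\Delta_0(\zeta)$ be the $r\times r$ companion matrix with last column $(-a_j/\sigma)_j$.

For $|\zeta|\le1$, all eigenvalues of $\Delta_0(\zeta)$ have positive real part, except for a simple eigenvalue $0$ at $\zeta=1$. This eigenvalue continues as $\mu_0(\zeta)=-\lambda_1(x)$. Theorem 4.2 and Lemma 4.1 give

$$
\mu_0(\zeta)=\alpha x+O(x^2)\ \text{ with }\alpha>0,\qquad \mu_0(\zeta)+\mu_0(1/\zeta)=O(x^{2m}). \tag{4.4}
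$$

*Step 1: a change of frequency.* Choose a real finite Blaschke product $\beta_0$ with $\beta_0(0)=0$, $\beta_0(1)=1$ and a pole at every zero of $\sigma$. One choice is $\zeta^{k+1}\sigma(1/\zeta)/\sigma(\zeta)$.

For $C>0$ put $X=C\alpha x$, and let $g_C(X)$ be the Taylor polynomial of degree $2m-1$ of $C\mu_0+\log\beta_0$. It is odd, by (4.4) and $\beta_0(1/\zeta)=1/\beta_0(\zeta)$. Its coefficients tend to those of $X$ as $C\to\infty$.

The $[m/m]$ Padé approximant of $e^{-X}$ is determined by a nonsingular linear system, and its denominator is Hurwitz of degree $m$ [7, Sects. IV.3–4]. For large $C$ the same is true for $e^{-g_C}$. Since $g_C$ is odd, uniqueness shows that this approximant has the form $\pi(-X)/\pi(X)$. Hence

$$
\beta(\zeta)=\beta_0(\zeta)\,\pi(-X)/\pi(X)
$$

is a real finite Blaschke product. It vanishes at $0$, has a pole at every zero of $\sigma$, and satisfies

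$$
\beta(1)=1,\qquad -\log\beta(\zeta)=C\mu_0(\zeta)+O((\zeta-1)^{2m}). \tag{4.5}
$$

*Step 2: the symbol.* Let $\ell=\deg\beta$. A real finite Blaschke product has an orthogonal realization [14]. In our case this means

$$
\beta(w)=w\,h^T(I-wZ_0)^{-1}g,\qquad \begin{pmatrix}Z_0&g\\h^T&0\end{pmatrix}\in\mathbb R^{(\ell+1)\times(\ell+1)}\ \text{ orthogonal}.
$$

Put $Z(z)=Z_0+z\,gh^T$. Orthogonality gives $Z(1/z)^TZ(z)=I$, so $Z(z)$ is unitary on $\mathbb T$. Moreover,

$$
\det(\zeta I-Z(z))=\det(\zeta I-Z_0)\,\big(1-z/\beta(\zeta)\big),
$$

and $\det(\zeta I-Z_0)$ is the denominator of $1/\beta$ in lowest terms. The eigenvalues of $Z(z)$ are therefore the $\ell$ solutions of $\beta(\zeta)=z$. Define

$$
\Delta(z)=C\,\Delta_0(Z(z)) \tag{4.6}
$$

by substituting $Z(z)$ into each entry. No eigenvalue of $Z(z)$ is a zero of $\sigma$, so $\Delta$ is a matrix polynomial. Its eigenvalues are those of the matrices $C\Delta_0(\zeta)$ with $\beta(\zeta)=z$. For $z\in\mathbb T$ it is unitarily similar to their direct sum, which gives the $r$-splitting.

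*Step 3: the number of values.* On sequences, $Z$ acts by $(Zw)_n=Z_0w_n+g\,h^Tw_{n-1}$. Only the last column of $\Delta_0$ depends on $\zeta$. To apply $\Delta$ to $Y$ it thus suffices to solve $\sigma(Z)w=Y^{(r)}$, where $Y^{(r)}$ is the last block of $Y$, and to form $Z^jw$ for $j\le k$. Since $\sigma(Z_0)$ is invertible, step $n$ of this computation needs from the past only the $k$ values $h^T(Z^jw)_{n-1}$, $0\le j<k$.

A minimal realization of a matrix polynomial has a nilpotent state matrix. Adding idle values if necessary, we obtain

$$
\delta t\,Y_n'=\Delta(0)Y_n+\mathcal U_1\xi_{n-1},\qquad \xi_n=\mathcal B_1Y_n+\mathcal V_1\xi_{n-1},
$$

with $k$ values and nilpotent $\mathcal V_1$. The zeros of $\beta$ lie in the open disk, so $\Delta(0)$ is invertible. Solving for $Y_n$ gives a method (2.1) with $\mathcal A=\Delta(0)^{-1}$ and

$$
\Phi(z,\lambda)=\det(\Delta(z)-\lambda I)/\det\Delta(0).
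$$

*Step 4: stability and order.* If $|z|\le1$, all solutions of $\beta(\zeta)=z$ satisfy $|\zeta|\le1$. Hence $\Phi(z,\lambda)\ne0$ for $|z|\le1$ and $\operatorname{Re}\lambda\le0$, except at $(1,0)$. On any fixed disk in $z$, $\Delta$ is bounded, so $\Phi\neq0$ there for large $|\lambda|$. By (2.2), the method is L-stable.

Since $\beta'(1)\ne0$, exactly one solution $\zeta(z)$ of $\beta(\zeta)=z$ is near $1$ when $z$ is. Near $(1,0)$, $\Phi$ is therefore a nonvanishing function times $\lambda-C\mu_0(\zeta(z))$. By (4.5), $C\mu_0(\zeta(z))=-\log z+O((z-1)^{2m})$. The linear order is $2m-1$. ☐

### 4.3. Fully diagonalizable methods

For $r=1$ we can bypass Theorem 4.2 and start from

$$
\Delta_0(\zeta)=\mu_0(\zeta)=\binom{2k}{k}+2\sum_{j=1}^k(-1)^j\binom{2k}{k+j}\zeta^j . \tag{4.7}
$$

Its real part on $\mathbb T$ is $|1-\zeta|^{2k}$. The minimum principle and Hopf's lemma give the properties of $\Delta_0$ used above. With $\beta_0(\zeta)=\zeta$, the method has $k+1$ stages. The Daniel–Moore barrier requires at least $k$. The periodic optimality system splits into the steady-state blocks

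$$
\mathbf K\big(C\mu_0(\zeta)/\delta t\big),\qquad \beta(\zeta)^{n_t}=1 .
$$

For example, for $k=2$ one may take

$$
C\mu_0(\zeta)=\tfrac32(1-\zeta)(3-\zeta),\qquad \beta(\zeta)=\zeta\,\frac{1-2\zeta+3\zeta^2}{3-2\zeta+\zeta^2}.
$$

With $\zeta=e^{-u}$, both $C\mu_0$ and $-\log\beta$ equal $3u-u^3+O(u^4)$. This gives an L-stable third order method with three stages.

We now show that the linear order of these methods is an order of convergence for (1.3). Let $v(x)=\sum_jv_jx^j$, with $v_0\ne0$, be a real analytic eigenvector of $Z(e^{-x})$ for the simple eigenvalue $\zeta(e^{-x})$. We represent a smooth function $y$ by the stage vectors

$$
(\Pi y)_n=\sum_{j<2k}\delta t^j\,v_j\otimes y^{(j)}(n\,\delta t).
$$

Let $D_{\rm per}$ be the block circulant matrix with symbol $\Delta/\delta t$, and let $\|Y\|^2=\delta t\sum_n|Y_n|^2$.

**Theorem 4.4.** *Let $M=I$ and $A+A^T\succeq2aI$ with $a>0$, and let $c,d,f$ be $T$-periodic and of class $C^{2k-1}$. For a method built from (4.7), the system*

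$$
\mathbf K(D_{\rm per})\begin{pmatrix}Y\\P\end{pmatrix}=\begin{pmatrix}\Pi(f+BR^{-1}d)\\-\Pi c\end{pmatrix}
$$

*has a unique solution, and*

$$
\|(Y-\Pi y,\,P-\Pi p)\|\le C_1\sqrt T\Big(\frac2a+\frac\gamma{a^2}\Big)\,\delta t^{2k-1}\max_t\big|(y,p)^{(2k)}(t)\big| .
$$

*Here $\gamma=\max(\|W\|,\|Q\|)$, and $C_1$ depends only on the method and on $v$.*

*Proof.* From $Z(e^x)^T=Z(e^{-x})^{-1}$, (4.4) and (4.5) we obtain

$$
\Delta(e^{-x})v(x)=xv(x)+O(x^{2k}),\qquad \Delta(e^{x})^Tv(x)=-xv(x)+O(x^{2k}).
$$

Since $\Delta$ is a polynomial, Taylor's theorem bounds $D_{\rm per}\Pi y-\Pi y'$ and $D_{\rm per}^T\Pi p+\Pi p'$ at each step by a constant times $\delta t^{2k-1}\max|(y,p)^{(2k)}|$. Applying $\Pi$ to (1.3) shows that these are the residuals of $(\Pi y,\Pi p)$.

For stability, let $\mathbf K(D_{\rm per})E=G$ with $E=(E_y,E_p)$. Test the second equation with $E_y$ and the first with $E_p$, and subtract. This gives

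$$
\langle E_y,(I\otimes Q)E_y\rangle+\langle E_p,(I\otimes W)E_p\rangle\le\|E\|\,\|G\| .
$$

The matrix $D_{\rm per}$ is normal with spectrum in the closed right half-plane. Hence $D_{\rm per}\otimes I+I\otimes A$ and its transpose have inverses of norm at most $1/a$. The two equations then yield

$$
a\|E\|\le\|G\|+(\gamma\|E\|\,\|G\|)^{1/2}.
$$

Young's inequality gives $\|E\|\le(2/a+\gamma/a^2)\|G\|$, which proves both claims. ☐

Grid values are recovered by a local filter. Choose a polynomial row vector $\omega(z)=\sum_l\omega_lz^l$ with $\omega(e^{-x})v(x)=1+O(x^{2k})$. Then $\sum_l(\omega_l\otimes I)Y_{n-l}$ approximates $y(n\,\delta t)$ with the same order and in the same norm.

## 5. Extensions

Consider the problem with an initial condition, and let $\mathcal A$ be invertible. The time derivative matrix is $D_{\rm init}=(\delta t\,\mathbf T)^{-1}$, where $\mathbf T$ is the block lower triangular Toeplitz matrix of the first $n_t$ Taylor coefficients of $\Lambda$. For the $\theta$-scheme, [1] notes that this problem cannot be diagonalized. No other method of this class avoids the obstruction.

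**Theorem 5.1.** *If $\mathbf K(D_{\rm init})$ has an $r$-splitting for some inner product in time, then $r\ge n_t/(ks)$.*

*Proof.* Let $\chi$ be the characteristic polynomial of $\mathcal A$. The matrix $\chi(\mathbf T)$ is nilpotent, so Lemma 2.2 gives $\chi(\mathbf T)^r=0$. This means $\chi(\Lambda(z))^r=O(z^{n_t})$. But $\det(I-z\mathcal V)^{sr}\chi(\Lambda(z))^r$ is a matrix polynomial of degree at most $ksr$. It is not zero, because $\Lambda$ has the nonconstant eigenvalue $1/\mu$. Hence $n_t\le ksr$. ☐

The periodic solver can still serve as a preconditioner. For a constant weight, and with the $\xi_n$ kept as unknowns, the two optimality systems differ only in the equation for $\xi_0$ and its adjoint counterpart. Their difference has rank at most $2kn_y$, in analogy with [1, Thm. 3.5]. Like other multivalue methods [18], those of Section 4 would need special first and last steps to reach high order for this problem. We do not construct such steps here.

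The barrier concerns exact splittings. If $\Delta(z)$ has an eigenvector matrix $V$, then it is normal for the weight $\Omega'=(VV^*)^{-1}$. The reduced Hessian depends monotonically on the weight. So the Hessian for $\Omega'$ preconditions the one for $\Omega$ with condition number at most $\operatorname{cond}(\Omega^{1/2}V)^2$, for all data. An inner iteration with steady-state solves thus remains possible. Corollary 3.2 shows that for Radau IIA with $s\ge2$ no such $\Omega'$ is a rational weight.

## 6. Conclusions

Among nonconservative general linear methods with $k$ values and $\det\Lambda\not\equiv0$ whose periodic optimality systems split into blocks of size at most $2rn_y$, the highest linear order is exactly $2kr-1$. L-stability costs nothing in this bound. To raise the order of the diagonalization in [1] within this class, one must therefore give up damping, as Gauss methods do, solve larger coupled systems, as Radau IIA methods do, or pass more vectors between steps. The order of the new methods on nonlinear problems, the least number of stages they need, and their practical performance remain to be studied.
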